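# Smoothness thresholds for the centering parameter in a primal–dual interior point algorithm for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro proved that a primal–dual potential reduction algorithm with Armijo stepsizes solves linearly constrained convex programs if the objective is $C^2$ and the centering parameters satisfy $\sup\sigma_k<1$. We study how far these two hypotheses can be weakened when the initial trial stepsize is fixed. A sequence $\{\sigma_k\}\subseteq[0,1]$ works for all $C^2$ objectives if and only if $\liminf\sigma_k<1$, and no sequence works for all twice differentiable objectives. For $\nu$-Hölder Hessians we find two thresholds, assuming an initial stepsize below 2 and an integer backtracking factor (e.g., a unit step that is repeatedly halved). The necessary condition $\sum(1-\sigma_k)=\infty$ is sufficient exactly when $\nu\ge(\sqrt{13}-1)/6$. For nondecreasing sequences it is sufficient exactly when $\nu>1/3$, and for $\nu\le 1/3$ the exact condition on such sequences is $\sup_k k^{2\nu/(1-\nu)}(1-\sigma_k)=\infty$. The examples behind the thresholds are strongly convex and need only three variables. Their iterates converge to a nonoptimal point from an open set of starting points.

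*Keywords:* Interior-point methods; Convex programming; Potential reduction; Centering parameter; Armijo rule; Hölder continuity; Counterexamples

## 1. Introduction

Primal–dual potential reduction algorithms combine Newton directions with the merit function of Tanabe [9] and Todd and Ye [10]. Kojima, Megiddo, Noma and Yoshise [5] studied them for linear complementarity problems. Monteiro [7] proved their global convergence for the problem

$$(\mathrm P)\qquad \min\{f(x)\mid Ax=b,\ x\ge 0\},$$

where $f$ is any convex $C^2$ function. His direction gives weight $\sigma_k$ to centering and weight $\tau_k\equiv1-\sigma_k$ to reducing the duality gap, and he requires $\inf\tau_k>0$. He points out that [5] permits more freedom in choosing $\sigma_k$, but only for linear problems.

In this paper, we ask how much freedom the nonlinear problem allows. If $f$ is linear, a step of size $\alpha_k$ multiplies the gap by $1-\alpha_k\tau_k$. With bounded stepsizes, $\sum\tau_k=\infty$ is therefore necessary, and one might expect it to be sufficient. We show that this depends on the smoothness of $\nabla^2f$. For a fixed initial stepsize below 2 and an integer backtracking factor, the results are as follows.

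| Hessian | Sequences $\{\sigma_k\}$ | Convergence on the whole class |
|---|---|---|
| exists and is bounded | arbitrary | never |
| continuous | arbitrary | iff $\tau_k\not\to0$ |
| $\nu$-Hölder, $\nu\le1/3$ | nondecreasing | iff $\sup_k k^{2\nu/(1-\nu)}\tau_k=\infty$ |
| $\nu$-Hölder, $\nu>1/3$ | nondecreasing | iff $\sum\tau_k=\infty$ |
| $\nu$-Hölder, $\nu<(\sqrt{13}-1)/6$ | arbitrary | $\sum\tau_k=\infty$ is not sufficient |
| $\nu$-Hölder, $\nu\ge(\sqrt{13}-1)/6$ | arbitrary | iff $\sum\tau_k=\infty$ |

The thresholds come from the curved search that [7] uses to preserve dual feasibility. Informally, suppose that the iterate is at distance $\delta$ from the central path and that $\tau_k\approx\delta^2$. The nonlinear part of the search curve can then force stepsizes of order $\delta^{(1-\nu)/\nu}$. Halving $\delta$ uses up about $\delta^{3-1/\nu}$ of the sum $\sum\tau_k$, and these losses are summable when $\nu>1/3$. If the sequence is not monotone, a full step with $\tau_k=t$ can push the iterate back to distance $t^{1+\nu}$. This leads to the equation $(1+\nu)(3-1/\nu)=1$, whose positive root is $(\sqrt{13}-1)/6\approx0.434$.

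We now comment on related work. The method of [7] was extended to constrained equations in [12, 8]. A recent analysis of a different barrier method, with backtracking and Lipschitz Hessians, is given in [3]. We know of no earlier characterization of the centering sequences that work for nonlinear problems. Newton and interior methods are known to stall near the boundary or near singular Jacobians [1, 11]. In our examples the limit is an interior point and the Newton matrices are uniformly nonsingular. Prescribing the iterates and then interpolating an objective is an established technique (e.g., see [2, 6]), and Jarre and Toint [4] perturb a convex function so that it has prescribed Newton directions. We use both ideas. The additional difficulty here is to make Armijo rule reject every larger trial step while keeping the best possible Hölder exponent.

Section 2 describes the algorithm and states the results. Section 3 analyzes runs that fail. Section 4 constructs problems with prescribed iterates, and Section 5 proves the theorems.

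The following notation is used. The vector of ones is $e$, the $i$th unit vector is $e_i$, and $X\equiv\operatorname{diag}(x)$, $S\equiv\operatorname{diag}(s)$. Norms are Euclidean. Sequences of vectors carry superscripts. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on the iteration, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Description of the algorithm and the main results

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and twice differentiable, $A$ is an $m\times n$ matrix of rank $m<n$, and the set

$$F^\circ\equiv\{w=(x,y)\mid Ax=b,\ x>0,\ s\equiv\nabla f(x)-A^Ty>0\}$$

is nonempty.

Let $\mathcal F_0$ be the class of such problems with $f\in C^2$. For $0<\nu\le1$, let $\mathcal F_\nu$ be the subclass in which $\nabla^2f$ is $\nu$-Hölder on bounded sets.

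Fix $q>n$. For $w\in F^\circ$ and $\sigma\in[0,1]$, put $u=\Phi(w)\equiv Xs$, $\mu\equiv e^Tu/n$, and

$$P(u)\equiv q\log e^Tu-\sum_{i=1}^n\log u_i,\qquad V\equiv\sigma\mu e-u,\qquad D\equiv-\nabla P(u)^TV.$$

The duality gap is $e^Tu$. The direction $\Delta w=(\Delta x,\Delta y)$ is determined by the nonsingular system

$$S\Delta x+X\Delta s=V,\qquad A\Delta x=0,\qquad \Delta s=\nabla^2f(x)\Delta x-A^T\Delta y. \tag{2.1}$$

The curve $u(\alpha)\equiv\Phi(w+\alpha\Delta w)$ therefore satisfies $\dot u(0)=V$.

Fix $\eta\in(0,1)$, $\beta>1$ and $\bar\alpha>0$, and let $\mathcal A\equiv\{\bar\alpha\beta^{-j}\mid j=0,1,\dots\}$. A *schedule* is a sequence $\{\sigma_k\}_{k\ge0}\subseteq[0,1]$.

**Algorithm.** Start from $w^0\in F^\circ$. At iteration $k$, solve (2.1) with $w=w^k$ and $\sigma=\sigma_k$. Set $w^{k+1}=w^k+\alpha_k\Delta w^k$, where $\alpha_k$ is the largest $\alpha\in\mathcal A$ such that

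$$w^k+\alpha\Delta w^k\in F^\circ,\qquad P(u^k(\alpha))\le P(u^k)-\eta\alpha D_k. \tag{2.2}$$

This is the algorithm of [7] with its Rule 1, without the stopping test and without the restriction $\sup\sigma_k<1$. By (3.1) below, either $D_k>0$ or $\Delta w^k=0$, so $\alpha_k$ is well defined.

**Definition 2.1.** A schedule is *admissible* for a class if $e^Tu^k\to0$ for every problem in the class, every $q>n$ and every $w^0\in F^\circ$.

A problem is a *trap* for a schedule if $f$ is strongly convex with bounded Hessian and, for some $w^0$, the iterates converge to a point $(\bar x,\bar y)\in F^\circ$ with $\bar x$ nonoptimal. It is an *open trap* if this holds for all $w^0$ in a nonempty relatively open subset of $F^\circ$.

In the theorems below, $\eta$, $\beta$ and $\bar\alpha$ are arbitrary unless a restriction is stated. Each assertion about traps holds for every $n\ge3$ and $q>n$, with $m=1$.

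**Theorem 2.1.** (a) *A schedule is admissible for $\mathcal F_0$ if and only if $\liminf\sigma_k<1$. Every schedule with $\sigma_k\to1$ has an open trap in $\mathcal F_0$.*

(b) *Every schedule has a trap satisfying Assumption 2.1. If $\liminf\sigma_k>0$, it has an open one.*

**Theorem 2.2.** *Let $0<\nu\le1$ and $\nu^*\equiv(\sqrt{13}-1)/6$.*

(a) *If $\bar\alpha<2$ and $\nu\ge\nu^*$, a schedule is admissible for $\mathcal F_\nu$ if and only if $\sum\tau_k=\infty$.*

(b) *If $\beta$ is an integer and $\nu<\nu^*$, some schedule with $\sum\tau_k=\infty$ has an open trap in $\mathcal F_\nu$.*

**Theorem 2.3.** *Let $0<\nu<1$ and $p\equiv2\nu/(1-\nu)$.*

(a) *If $\bar\alpha<2$ and $\nu>1/3$, a nondecreasing schedule is admissible for $\mathcal F_\nu$ if and only if $\sum\tau_k=\infty$.*

(b) *If $\bar\alpha<2$ and $\nu\le1/3$, every nondecreasing schedule with $\sup_kk^p\tau_k=\infty$ is admissible for $\mathcal F_\nu$.*

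(c) *If $\beta$ is an integer, every schedule with $\sup_kk^p\tau_k<\infty$ has an open trap in $\mathcal F_\nu$.*

For example, let $\bar\alpha=1$, $\beta=2$ and $0<r\le1$. Then $\sigma_k=1-(k+1)^{-r}$ is admissible for $\mathcal F_\nu$ exactly when $\nu>r/(r+2)$.

## 3. Analysis of the Armijo rule near the central path

In this section we derive the restrictions that a failing run places on the schedule. We use two facts from [7]. First, by [7, (2.7)],

$$P(u)\ge(q-n)\log e^Tu+n\log n\qquad\text{for } u>0.$$

Second, for a problem in $\mathcal F_0$, the strictly feasible pairs $(x,s)$ with $e^Tu\ge\gamma$ and $P(u)\le\gamma'$ form a compact set, for all $\gamma>0$ and $\gamma'\in\mathbb R$ [7, Lemma 4.3].

Put $\tau\equiv1-\sigma$, $\delta\equiv\|u-\mu e\|$ and $\theta\equiv\max\{\delta,\tau\}$. Direct calculation gives

$$D=(q-n)\tau+\sigma\sum_{i=1}^n\frac{(u_i-\mu)^2}{\mu u_i},\qquad\|V\|^2=\delta^2+n\mu^2\tau^2. \tag{3.1}$$

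Hence, uniformly for $\sigma\in[0,1]$ and $u$ in a compact subset of $\mathbb R^n_{++}$,

$$D\asymp\tau+\delta^2,\qquad\|V\|\asymp\theta,\qquad\|V\|^2\lesssim D\lesssim1. \tag{3.2}$$

**Lemma 3.1.** *Consider a problem in $\mathcal F_0$ and a compact set $G$ of strictly feasible pairs $(x,s)$. There are $t_0>0$ and a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that the following holds on $G$. If $\alpha\ge0$ and $\alpha\theta\le t_0$, then $w+\alpha\Delta w\in F^\circ$ and*

$$\|u(\alpha)-u-\alpha V\|+|P(u(\alpha))-P(u)+\alpha D|\le\alpha\theta\,\omega(\alpha\theta). \tag{3.3}$$

*For a problem in $\mathcal F_\nu$ with $\nu>0$, one can take $\omega(t)=Ct^\nu$.*

**Proof.** The matrix of (2.1) is continuous and nonsingular on $G$, so $\|(\Delta x,\Delta s)\|\lesssim\theta$. The slack at the trial point is $s+\alpha\Delta s+\xi$, where

$$\xi=\nabla f(x+\alpha\Delta x)-\nabla f(x)-\alpha\nabla^2f(x)\Delta x.$$

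We have $\|\xi\|\le\alpha\|\Delta x\|\,\omega_f(\alpha\|\Delta x\|)$, where $\omega_f$ is a modulus of continuity of $\nabla^2f$ on a bounded neighborhood. This gives feasibility for small $\alpha\theta$. Moreover,

$$u(\alpha)-u-\alpha V=\alpha^2\operatorname{diag}(\Delta x)\Delta s+\operatorname{diag}(x+\alpha\Delta x)\xi.$$

Taylor's formula for $P$ now gives (3.3) with $\omega(t)=C(t+\omega_f(Ct))$. □

We say that iteration $k$ *backtracks* if $\alpha_k<\bar\alpha$. The stepsize $\beta\alpha_k$ has then been rejected. If also $(x^k,s^k)\in G$ and $\beta\alpha_k\theta_k\le t_0$, then (3.3) gives

$$(1-\eta)D_k\le\theta_k\,\omega(\beta\alpha_k\theta_k). \tag{3.4}$$

The next lemma refines the compactness argument of [7].

**Lemma 3.2.** *Suppose that $e^Tu^k\not\to0$ for a problem in $\mathcal F_0$. Then all $(x^k,s^k)$ lie in a compact set of strictly feasible pairs, $\theta_k\to0$, and $\sum\alpha_kD_k<\infty$. In particular, $\sum\alpha_k\tau_k<\infty$.*

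**Proof.** Choose $\gamma>0$ such that $e^Tu^k\ge2\gamma$ infinitely often. The nonincreasing sequence $P(u^k)$ is then bounded below. Hence it converges, and (2.2) gives $\sum\alpha_kD_k<\infty$.

Let $\mathcal K\equiv\{k\mid e^Tu^k\ge\gamma\}$. The pairs with $k\in\mathcal K$ lie in a compact set. If $D_k\ge c$ on an infinite subset of $\mathcal K$, then $\alpha_k\to0$ on that subset, which contradicts (3.4). Thus $D_k\to0$, and so $\theta_k\to0$, along $\mathcal K$.

It follows that $P(u^k)-(q-n)\log e^Tu^k\to n\log n$ along $\mathcal K$. Hence $e^Tu^k$ converges along $\mathcal K$, and its limit is at least $2\gamma$. By (3.3) and $\alpha_k\le\bar\alpha$, we also have $u^{k+1}-u^k\to0$ along $\mathcal K$. Therefore $k+1\in\mathcal K$ for every large $k\in\mathcal K$, so $\mathcal K$ contains all large integers. □

**Lemma 3.3.** *In Lemma 3.2, suppose also that the problem is in $\mathcal F_\nu$ with $\nu>0$ and that $\bar\alpha<2$. There is $c_0\in(0,1/(2\bar\alpha)]$ such that, for all large $k$,*

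$$\delta_{k+1}\le(1-c_0\alpha_k)\delta_k+C(\alpha_k\tau_k)^{1+\nu}. \tag{3.5}$$

*If $k$ is large and backtracks, then $\delta_k>0$ and*

$$\tau_k\lesssim\alpha_k^\nu\delta_k^{1+\nu},\qquad\delta_k^{(1-\nu)/\nu}\lesssim\alpha_k,\qquad\tau_k\lesssim\alpha_k\delta_k^{3-1/\nu}. \tag{3.6}$$

**Proof.** The projection of $u+\alpha V$ onto $e^\perp$ is $(1-\alpha)(u-\mu e)$. Since $\bar\alpha<2$, we have $|1-\alpha|\le1-2c_0\alpha$ on $[0,\bar\alpha]$ for small $c_0$. The error in (3.3) is at most $C(\alpha_k\delta_k)^{1+\nu}+C(\alpha_k\tau_k)^{1+\nu}$. For large $k$ the first term is at most $c_0\alpha_k\delta_k$, which proves (3.5).

At a backtracking iteration, (3.2) and (3.4) give

$$\tau_k+\delta_k^2\lesssim\alpha_k^\nu(\delta_k^{1+\nu}+\tau_k^{1+\nu}).$$

Since $\tau_k\to0$, the last term can be absorbed on the left. If $\delta_k=0$, then $\tau_k=0$, so the direction vanishes and no backtracking occurs. Hence $\delta_k>0$, and the first two relations in (3.6) follow. Together they give

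$$\tau_k\lesssim\alpha_k\delta_k^{1+\nu-(1-\nu)^2/\nu}=\alpha_k\delta_k^{3-1/\nu}.\qquad\square$$

**Proposition 3.1.** *Under the assumptions of Lemma 3.3, the following statements hold.*

(a) *If $\nu\ge\nu^*$, then $\sum\tau_k<\infty$.*

(b) *If $\{\tau_k\}$ is nonincreasing and $\nu>1/3$, then $\sum\tau_k<\infty$.*

(c) *If $\{\tau_k\}$ is nonincreasing and $\nu\le1/3$, then $\tau_k=O(k^{-p})$, where $p=2\nu/(1-\nu)$.*

**Proof.** By Lemma 3.2, the sum of $\tau_k$ over the iterations that do not backtrack is finite. We consider only indices $k\ge k_0$, with $k_0$ large.

(a) Let $r=1/(1+\nu)$. The function $t^r$ is concave and subadditive, so (3.5) gives

$$\delta_{k+1}^r\le(1-rc_0\alpha_k)\delta_k^r+C\alpha_k\tau_k.$$

Summing, we obtain $\sum\alpha_k\delta_k^r<\infty$. The condition $\nu\ge\nu^*$ is equivalent to $3-1/\nu\ge r$. The last relation in (3.6) therefore shows that $\tau_k$ is also summable over the backtracking iterations.

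(b) Since $\theta_k\to0$, (3.5) gives $\delta_{k+1}\le(1-c_0\alpha_k/2)\theta_k$. As $\tau_{k+1}\le\tau_k$, the sequence $\theta_k$ is nonincreasing. At a backtracking iteration, (3.6) gives $\tau_{k+1}\le\tau_k\le\delta_k/2$. Hence, at such an iteration,

$$\theta_k=\delta_k,\qquad\theta_{k+1}\le(1-c_0\alpha_k/2)\theta_k. \tag{3.7}$$

Let $k_1<k_2<\cdots$ be the backtracking iterations. For any fixed $r>0$, (3.7) implies $\alpha_k\theta_k^r\lesssim\theta_k^r-\theta_{k+1}^r$ at these indices. Thus

$$\sum_{i\ge j}\alpha_{k_i}\theta_{k_i}^r\lesssim\theta_{k_j}^r. \tag{3.8}$$

Taking $r=3-1/\nu$ and using (3.6) proves (b).

(c) Relations (3.7) and (3.8) hold for every $\nu$. Let $r=(1-\nu)/\nu$. By (3.7) and the second relation in (3.6),

$$\theta_{k_{j+1}}^{-r}\ge\theta_{k_j}^{-r}(1+c\alpha_{k_j})\ge\theta_{k_j}^{-r}+c'$$

for some $c'>0$. Hence $\theta_{k_j}\lesssim j^{-\nu/(1-\nu)}$. The first relation in (3.6), together with (3.8), now gives

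$$\sum_{i\ge j}\tau_{k_i}^{1/\nu}\lesssim\theta_{k_j}^{(1+\nu)/\nu}\lesssim j^{-(1+\nu)/(1-\nu)}.$$

Given a large $k$, let $j=\lfloor k/4\rfloor$. If at least $2j$ iterations in $[k_0,k]$ backtrack, the left side is at least $j\tau_k^{1/\nu}$, and so $\tau_k\lesssim k^{-p}$. Otherwise at least $k/2-k_0$ of these iterations do not backtrack. Then $\tau_k\lesssim1/k\le k^{-p}$, because $p\le1$. □

## 4. Construction of problems with prescribed iterates

Fix $n\ge3$ and $q>n$. Let $\varphi\in C^\infty(\mathbb R)$ equal $t-\log t$ on $[1/2,4]$, with $\varphi''$ between two positive constants. Let $a$ be either $e_1$ or $e_1-e_2$, and write $z\equiv a^T(x-e)$. The only equality constraint will be $x_n=1$.

**Lemma 4.1.** *Let $g:\mathbb R\to\mathbb R$ be differentiable with bounded derivative. For suitable $L,\Lambda>0$, the function*

$$f(x)\equiv\sum_{i<n}\varphi(x_i)+\frac1L\int_z^{z+L(x_n-1)}g(t)\,dt+\frac\Lambda2(x_n-1)^2 \tag{4.1}$$

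*is strongly convex and twice differentiable, with bounded Hessian. If $g'$ is continuous or $\nu$-Hölder, then so is $\nabla^2f$.*

**Proof.** The second derivative of the middle term in a direction $\xi$ is

$$L^{-1}\big[g'(z+L(x_n-1))(a^T\xi+L\xi_n)^2-g'(z)(a^T\xi)^2\big].$$

Its absolute value is at most $\|g'\|_\infty\big(6L^{-1}\sum_{i<n}\xi_i^2+2L\xi_n^2\big)$. Choose first $L$ and then $\Lambda$ large. □

On $x_n=1$ we have $f=\sum_{i<n}\varphi(x_i)$, so the unique optimal solution is $e$. The slacks there are $s_i=\varphi'(x_i)$ for $i<n$ and $s_n=g(z)-y$. Thus, if $x_1,\dots,x_{n-1}\in[1/2,4]$,

$$\Phi(w)=(x_1-1,\dots,x_{n-1}-1,\ g(z)-y),\qquad z=a^Tu. \tag{4.2}$$

Let $U_0$ and $U$ be the closed balls about $e$ of radii $\varepsilon_0$ and $2\varepsilon_0$. We take $\varepsilon_0\le1/4$ so small that $qu_n>e^Tu$ on $U$, and that $u+\alpha V\le2e$ for $u\in U_0$ and $0\le\alpha\le\bar\alpha$.

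Consider a point with $u\in U_0$, and put $d\equiv-a^TV$. A trial point with $x_i<1/2$ for some $i<n$ has $s_i<-1$ and is rejected. At every other trial point, (4.2) and $\dot u(0)=V$ give the exact formula

$$u(\alpha)=u+\alpha V+\big[g(z-\alpha d)-g(z)+\alpha d\,g'(z)\big]e_n. \tag{4.3}$$

Fix $N_0$ such that $P(u')>\max_UP$ whenever $u'>0$ and $u'_n\ge N_0$. This is possible by the lower bound on $P$ in Section 3.

**Lemma 4.2.** *There are $\alpha^*\in(0,1/2]$, constants $C_1,C_2$ and a compact set $U'\subseteq\mathbb R^n_{++}$ such that the following statements hold for $u\in U_0$, $\sigma\in[0,1]$ and $0<\alpha\le\alpha^*$.*

(a) *There is $\lambda$ with $|\lambda|\le C_1D$ such that $W\equiv V+\lambda e_n$ satisfies $u+\alpha W\in U$ and*

$$P(u+\alpha W)=P(u)-\eta\alpha D-\alpha^2D.$$

(b) *Let $\alpha<\alpha'\le\bar\alpha$, $E\ge C_2\alpha'^2D$ and $u'\equiv u+\alpha'W+Ee_n$. Then either $u'_n\ge N_0+1$, or $u'\in U'$ and*

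$$P(u')\ge P(u)-\eta\alpha'D+\alpha'^2D.$$

**Proof.** (a) By (3.2), $P(u+\alpha V)$ differs from the required value by at most $C\alpha D$ when $\alpha$ is small. On $U$ we have $\partial P/\partial u_n=q/e^Tu-1/u_n\ge c$. Put $C_1=C/c$, and take $\alpha^*$ so small that $u+\alpha W\in U$ whenever $|\lambda|\le C_1D$. The intermediate value theorem gives $\lambda$.

(b) We have $\|W\|^2\lesssim D\lesssim1$. Hence there is a constant $E_0$ such that $E\ge E_0$ implies $u'_n\ge N_0+1$. Put $U'\equiv U+[0,E_0]e_n$. The inequality $qu_n>e^Tu$ persists on $U'$, so $\partial P/\partial u_n\ge c$ there.

Suppose that $E<E_0$. Then $\|\alpha'W\|^2\le CE_0/C_2\le\varepsilon_0^2$ if $C_2$ is large, so $u+\alpha'W\in U$. Part (a) and Taylor's formula give $\nabla P(u)^TW\ge-\eta D-C\alpha D$. A second application of Taylor's formula gives

$$P(u')\ge P(u)-\eta\alpha'D-C\alpha'^2D+cE.$$

This proves (b) for large $C_2$. □

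Part (a) produces a step that barely passes the test (2.2). Part (b) gives a way to have all larger steps rejected. We next describe the sequences to which this will be applied.

**Definition 4.1.** A *plan* for a schedule is a convergent sequence $\{u^k\}\subseteq U_0$ with

$$u^{k+1}=u^k+\alpha_k(V^k+\lambda_ke_n),\qquad\alpha_k\in\mathcal A,\qquad d_k\equiv-a^TV^k>0,$$

in which, for some constant $B$, each step is of one of two types.

- A *short* step has $\alpha_k\le\alpha^*$, $\lambda_k$ as in Lemma 4.2(a), and $D_k\le Bd_k^2$.
- A *long* step has $\alpha_k=\bar\alpha$ and $P(u^{k+1})\le P(u^k)-\eta\bar\alpha D_k-D_k/B$.

The *nodes* $z_k\equiv a^Tu^k$ decrease to a limit $z_\infty$. Put

$$\ell_k\equiv z_k-z_{k+1}=\alpha_kd_k,\qquad\bar h_k\equiv\tfrac13\min\{\ell_{k-1},\ell_k\},\qquad\ell_{-1}\equiv\ell_0.$$

Let $k^*$ be the first long step after $k$, with $k^*=\infty$ if there is none.

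**Definition 4.2.** Let $0<\nu<1$. A plan is *$\nu$-regular* if $\alpha_k\to0$ along the short steps and the following conditions hold, possibly with a larger $B$.

(R1) $d_k\le B\bar h_k^\nu$ at short steps, and $|\lambda_k|\le B\ell_k^{1+\nu}$ at long steps.

(R2) If $k$ is short, then $d_i\le Bd_k$ for $k<i<k^*$. If also $k^*<\infty$, then $\bar\alpha d_k\le\ell_{k^*}/3$.

(R3) Let $k$ be short, $\alpha\in\mathcal A$ and $\alpha>\alpha_k$. Then either $z_k-\alpha d_k$ is within $B\alpha^2d_k$ of a node, or $k^*<\infty$ and $z_k-\alpha d_k<z_{k^*}$.

We say that $g$ *realizes* a plan if the algorithm, applied to (4.1) from the point with $\Phi(w^0)=u^0$, generates the given $u^k$ and $\alpha_k$. The problem is then a trap, since the iterates converge in $F^\circ$ and the limit has $\bar x_1\ge7/4$.

**Proposition 4.1.** (a) *A plan with only short steps is realized by a differentiable $g$ with bounded derivative. If $d_k\to0$, then $g'$ can be taken continuous.*

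(b) *A $\nu$-regular plan is realized by a function $g$ whose derivative is bounded and $\nu$-Hölder.*

**Proof.** We take $g=g_0+g_1+g_2$, depending on a large constant $\kappa$. The function $g_0$ is smooth and compactly supported. It equals $\kappa z^2$ on an open interval containing all the points $z_k-\alpha d_k$ with $0\le\alpha\le\bar\alpha$.

Choose $\psi\in C^\infty$ supported in $[-1,1]$, with $|\psi(t)|\le|t|$ and $\psi'(0)=1$. Choose $\Theta\in C^\infty$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put

$$g_1(z)\equiv\sum_{k\text{ short}}c_kh_k\,\psi\Big(\frac{z-z_k}{h_k}\Big),\qquad c_k\equiv\frac{\lambda_k}{d_k}-\kappa\ell_k,$$

$$g_2(z)\equiv\sum_{k\text{ long}}(\bar\alpha\lambda_k-\kappa\ell_k^2)\,\Theta\Big(\frac{z_k-z}{\ell_k}\Big).$$

A term of $g_1$ is *wide* if we set $h_k=\bar h_k$. It is *narrow* if we set

$$h_k=\min\Big\{\bar h_k,\ (1+|c_k|)^{-1}\min_{i\le k}\ell_i^2\Big\}.$$

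In case (a), all terms are narrow. In case (b), the finitely many terms with $\kappa\alpha_k>1$ are narrow and the others are wide. The supports are disjoint, $g_1$ vanishes at every node, and

$$|c_k|\le(C_1B+\kappa\alpha_k)d_k. \tag{4.4}$$

*Regularity.* On the support of the $k$th term, $z-z_\infty\ge2\ell_k/3$ and $|g_1(z)|\le|c_k|h_k$. For narrow terms, $|c_k|h_k\le\ell_k^2$. For wide terms, $|c_k|\lesssim h_k^\nu$ by (4.4) and (R1). In both cases $|c_k|h_k=o(\ell_k)$, so $g_1'(z_\infty)=0$. Away from $z_\infty$ the sum is locally finite. Since $|g_1'|\lesssim d_k$ on the $k$th support, $g$ has the regularity claimed in (a).

In case (b), the terms of $g_1'$ have disjoint supports and uniformly bounded $\nu$-Hölder constants, so $g_1'$ is $\nu$-Hölder. By (R1), the coefficients of $g_2$ are $O(\ell_k^{1+\nu})$. Hence the series for $g_2$ and $g_2'$ converge uniformly, and the same argument applies to $g_2'$.

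*Long steps.* At a long step, $g_1'(z_k)=g_2'(z_k)=0$. The bracket in (4.3) therefore equals $\bar\alpha\lambda_k$ at $\alpha=\bar\alpha$. The first trial gives $u^{k+1}$ and is accepted.

*Short steps.* At a short step, $g_1'(z_k)=c_k$. By (R2), $g_2$ is constant near $z_k$ and over the whole trial interval. Thus (4.3) becomes

$$u^k(\alpha)=u^k+\alpha(V^k+\lambda_ke_n)+E(\alpha)e_n,\qquad E(\alpha)=\kappa\alpha(\alpha-\alpha_k)d_k^2+g_1(z_k-\alpha d_k).$$

Since $E(\alpha_k)=0$, the stepsize $\alpha_k$ gives $u^{k+1}$ and satisfies (2.2).

Now let $\alpha\in\mathcal A$ exceed $\alpha_k$, and put $z=z_k-\alpha d_k$. We claim that

$$|g_1(z)|\le B'\alpha^2d_k^2,\quad\text{with $B'$ independent of $\kappa$.} \tag{4.5}$$

We may assume that $z$ is in the support of some term $i$. Then $k<i<k^*$ by (R2). If this term is narrow, then $|g_1(z)|\le\ell_k^2\le\alpha^2d_k^2$. Suppose that it is wide. The node nearest to $z$ is $z_i$, and the second alternative in (R3) is excluded because $z>z_{i+1}$. By (4.4), (R2) and (R3),

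$$|g_1(z)|\le|c_i|\,|z-z_i|\le(C_1B+1)B^2\alpha^2d_k^2.$$

This proves (4.5).

Finally, choose $\kappa$ with $\kappa(1-1/\beta)\ge B'+C_2B$. Since $\alpha_k\le\alpha/\beta$, we obtain $E(\alpha)\ge C_2\alpha^2D_k$. By Lemma 4.2(b), $\alpha$ is rejected. □

The next result makes the prescribed sequence attract its neighbors. As in deadbeat control, we arrange for products of consecutive Jacobians to vanish. A sequence is called *moderate* if it is bounded by a polynomial in $k$.

**Proposition 4.2.** *In Proposition 4.1, suppose that $\liminf\sigma_k>0$ and that $1/\ell_k$ is moderate. Then $f$ can be modified, keeping the stated regularity, so that the problem is an open trap.*

**Proof.** We work in the $n$-dimensional affine space $\{(x,y)\mid x_n=1\}$. The step of size $\alpha_k$ is the map

$$T_k(w)=w+\alpha_k\Phi'(w)^{-1}V,$$

where $V$ is computed from $\Phi(w)$ and $\sigma_k$. By (4.2), $\Phi'$ and its inverse are bounded near the iterates. On $|z-z_k|\le\bar h_k$, the function $g$ is smooth with moderate second and third derivatives.

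Let $\chi$ be a smooth cutoff supported in the unit ball and equal to $1$ near the origin. We add to $f$ the series

$$\sum_{k\ge k_0}\chi\big((x-x^k)/\rho_k\big)\,Q_k(x-x^k),\qquad\rho_k\equiv k^{-M}, \tag{4.6}$$

where the $Q_k$ are cubic forms. The supports will be disjoint. The gradient and Hessian at each $x^k$ are then unchanged, so $T_k(w^k)=w^{k+1}$ still holds. For $\xi=(\xi_x,\xi_y)$, the vector $T_k'(w^k)\xi$ changes by

$$-\alpha_k\Phi'(w^k)^{-1}X^k\,\nabla^3Q_k[\Delta x^k,\xi_x]. \tag{4.7}$$

*Choice of the cubic forms.* For unit vectors $v,v'$, the linear map $Q\mapsto\nabla^3Q[v,v']\in\mathbb R^n$ is onto. Indeed, if $v''\ne0$ were orthogonal to its range, we would get a contradiction from $Q(x)=(t^Tx)^3$ with $t$ orthogonal to none of $v,v',v''$. By compactness, these maps have uniformly bounded right inverses. Also, $\alpha_k\|\Delta x^k\|\ge\ell_k/2$. Hence, if $\|\xi\|=1$ and $1/\|\xi_x\|$ is moderate, (4.7) lets us achieve $T_k'(w^k)\xi=0$ with a $Q_k$ whose coefficients are moderate.

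Let $k$ be large, let $\xi$ be a unit vector, and let $c$ be a small constant. If $\|\xi_x\|\ge c\alpha_k$, annihilate $\xi$ in this way and set $Q_{k+1}=0$. Otherwise set $Q_k=0$. The first component of $T_k$ is $x_1+\alpha_k(\sigma_k\mu-u_1)$. Its $x$-derivatives are bounded and its $y$-derivative is $-\alpha_k\sigma_k/n$. Therefore $T_k'(w^k)\xi$ has moderate norm, and its $x$-part has norm at least a constant times $\alpha_k$. We annihilate this vector using $Q_{k+1}$.

Thus two consecutive steps can annihilate any given vector. Divide the large indices into consecutive blocks of length $2n$. In each block, apply the procedure $n$ times, each time to a unit vector in the range of the product of the preceding Jacobians of that block. Once this range is zero, set the remaining forms to zero. Each application lowers the rank, so the product of the Jacobians over the block vanishes. The resulting bound on the coefficients is moderate and does not depend on $M$ or $k_0$.

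*Choice of $M$ and $k_0$.* The $k$th term of (4.6) has gradient $O(\|Q_k\|\rho_k^2)$ and Hessian $O(\|Q_k\|\rho_k)$. The $\nu$-Hölder constant of its Hessian is $O(\|Q_k\|\rho_k^{1-\nu})$. Take $M$ large, and then let $k_0$ be a large index at the start of a block. This ensures three properties.

- The series has small $C^2$ norm, and small $C^{2,\nu}$ norm in case (b). Regularity and strong convexity are therefore preserved.
- The $k$th term is supported in $|z-z_k|<\bar h_k$.
- The gradient of the $k$th term is at most $c\min_{i\le k}\ell_i^2$, with $c$ as small as we wish.

*Stability of the tests.* In the unmodified run, each trial at iteration $i$ is of one of three kinds. It has a slack below $-1$, or it has $u_n\ge N_0+1$, or it has $u\in U'$ and the inequality in (2.2) is decided with a margin of at least a constant times $\ell_i^2$. The margin follows from Lemma 4.2, Definition 4.1 and $d_i^2\lesssim\|V^i\|^2\lesssim D_i$.

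These trial points meet only terms of (4.6) with $k>i$. By the third property, those terms change no outcome. Near $w^i$, the trial points and the quantities being tested are Lipschitz in $w$ with moderate constants. Hence there is a ball about $w^i$, with moderate reciprocal radius, on which the algorithm selects $\alpha_i$ and the modified $T_i$ has moderate first and second derivatives.

*Convergence of nearby runs.* Let $r_k$ be the distance from the $k$th iterate of another run to $w^k$. The composite map over a block has zero derivative at $w^k$. By Taylor's formula, there is therefore $\pi_k=(k+2)^C$ with the following property. If $k\ge k_0$ starts a block and $\pi_kr_k\le1$, then all distances within the block are at most $\pi_kr_k$, and

$$r_{k+2n}\le\pi_kr_k^2.$$

For large $k$ we have $\pi_{k+2n}\le2\pi_k$. So if $\pi_kr_k\le1/4$ at one sufficiently late block, this product is at least halved from each block to the next, and $r_k\to0$. By continuity, this happens for all starting points near $w^0$. □

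## 5. Proofs of the main results

It remains to construct suitable plans. For $t>0$, let $[t]$ be the largest element of $\mathcal A$ not exceeding $t$. Thus $t/\beta<[t]\le t$ when $t\le\bar\alpha$.

**Lemma 5.1.** *There is $\zeta\in(0,1/2]$ with the following property. Let $\alpha_k\in\mathcal A$, $\alpha_k\le\alpha^*$ and $z_k\equiv\zeta\prod_{i<k}(1-\alpha_i)$. Suppose that, for some $K\le\infty$,*

$$\sum_{k<K}\alpha_k\le\zeta^2,\qquad\tau_k\le z_k^2\quad\text{for }k\ge K. \tag{5.1}$$

*Then there is a plan with only short steps, with stepsizes $\alpha_k$, nodes $z_k$ and $d_k=z_k$.*

**Proof.** Take $a=e_1-e_2$ and $u^0=e+\zeta a/2$, and choose each $\lambda_k$ by Lemma 4.2(a). Since $a^Te=a^Te_n=0$, we have $d_k=a^Tu^k=z_k$.

Note that $\sum\alpha_kz_k\le\zeta$ and that $z_k\ge\zeta/2$ for $k<K$. Hence (5.1) gives

$$\sum_k\alpha_k(\tau_k+z_k^2)/z_k\le4\zeta. \tag{5.2}$$

We show by induction that $u^k\in U_0$ and $\delta_k\le z_k$. Initially $\delta_0=\zeta/\sqrt2$. If the claim holds for all $i\le k$, then $|\lambda_i|\le C(\tau_i+z_i^2)$, with $C$ independent of $\zeta$. Moreover,

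$$\frac{\delta_{i+1}}{z_{i+1}}\le\frac{\delta_i}{z_i}+\frac{2\alpha_i|\lambda_i|}{z_i},\qquad|\mu_{i+1}-\mu_i|\le C\alpha_i(\tau_i+z_i^2).$$

By (5.2), $\delta_{k+1}/z_{k+1}\le1/\sqrt2+C\zeta$ and $|\mu_{k+1}-1|\le C\zeta^2$. This completes the induction for small $\zeta$.

Finally, $\sum\|u^{k+1}-u^k\|\lesssim\sum\alpha_k(z_k+\tau_k)<\infty$, so the sequence converges. Since $\tau_k\le4\zeta^{-2}z_k^2$ for all $k$, we also have $D_k\le Bd_k^2$ for some $B$. □

**Lemma 5.2.** *Let $\beta$ be an integer and $0<\nu<\nu^*$. There is a schedule with $\tau_k\to0$ and $\sum\tau_k=\infty$ that has a $\nu$-regular plan with $1/\ell_k$ moderate.*

**Proof.** Since $\nu<\nu^*$, we can choose $r>1$ with $r(1+\nu)(3-1/\nu)\le1$. For $j\ge J$, where $J$ is large, put

$$t_j\equiv j^{-r},\qquad\epsilon_j\equiv t_j^{1+\nu},\qquad\gamma_j\equiv\big[\epsilon_j^{(1-\nu)/\nu}\big],\qquad N_j\equiv\lfloor1/(4\gamma_j)\rfloor.$$

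The implied constants below do not depend on $J$.

Take $a=e_1$ and $u^0=e-\epsilon_Je_n$. Every $u^k$ then has the form $z_ke-v_ke_n$, and

$$\delta_k\asymp|v_k|,\qquad d_k=v_k/n+\tau_k\mu_k,\qquad v_{k+1}=(1-\alpha_k)v_k-\alpha_k\lambda_k.$$

The plan consists of phases $j=J,J+1,\dots$. Phase $j$ starts with $v=\epsilon_j$ and has $N_j$ short steps followed by one long step.

The short steps use $\tau=\epsilon_j^2$ and $\alpha=\gamma_j$. While $u\in U_0$ and $v\in[\epsilon_j/2,\epsilon_j]$, we have $D\asymp\epsilon_j^2$, $d\asymp\epsilon_j$ and $\lambda=O(\epsilon_j^2)$. Each such step lowers $v$ by an amount in $[0,2\gamma_j\epsilon_j]$. Hence $v$ stays in $[\epsilon_j/2,\epsilon_j]$ through all $N_j$ steps. Both $u$ and $d$ change by $O(\gamma_j\epsilon_j)$ from one short step to the next.

The long step uses $\tau=t_j$ and $\lambda=((1-\bar\alpha)v-\epsilon_{j+1})/\bar\alpha$. Thus $\lambda=O(\epsilon_j)$, and the next phase starts with $v=\epsilon_{j+1}$. Here $D\asymp d\asymp t_j$, and the potential changes by

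$$-\bar\alpha D+O(t_j^2+\epsilon_j)=-\bar\alpha D+o(D).$$

The requirement on long steps therefore holds for large $J$.

Phase $j$ moves $u$ a total distance $O(t_j)$. Since $\sum t_j<\infty$, the sequence stays in $U_0$ and converges if $J$ is large. We have obtained a plan.

At the short steps of phase $j$, we have $\bar h_k\asymp\ell_k\asymp\epsilon_j^{1/\nu}$. At its long step, $\ell_k\asymp t_j$. Together with $\epsilon_j=o(t_j)$, these estimates give (R1) and (R2). They also show that $1/\ell_k$ is moderate, since $j\le k+J$.

To verify (R3), write $\alpha=M\gamma_j$. The number $M$ is an integer because $\beta$ is. With $l\equiv\min\{k+M,k^*\}$,

$$\big|z_l-\big(z_k-(l-k)\gamma_jd_k\big)\big|\le\gamma_j\sum_{i=k}^{l-1}|d_i-d_k|\le C\alpha^2d_k.$$

If $l=k+M$, then $z_k-\alpha d_k$ is within $C\alpha^2d_k$ of $z_l$. Otherwise $z_k-\alpha d_k\le z_{k^*}+C\alpha^2d_k$. In either case (R3) holds.

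Finally,

$$\sum_k\tau_k\ge\sum_jN_j\epsilon_j^2\ge c\sum_jj^{-r(1+\nu)(3-1/\nu)}=\infty.\qquad\square$$

We can now prove the theorems. Below, $\zeta$ is the constant of Lemma 5.1, and $\epsilon\le\min\{\alpha^*,\bar\alpha\}$ is a small positive number.

**Proof of Theorem 2.1.** (a) By Lemma 3.2, failure on a problem in $\mathcal F_0$ forces $\tau_k\to0$.

Conversely, let $\tau_k\to0$. Choose $K$ such that $\tau_k\le\zeta^2/4$ for $k\ge K$. Starting from $z_0=\zeta$, put

$$\zeta_k\equiv\min\Big\{\frac\zeta2,\ \sup_{i\ge k}\sqrt{\tau_i}\Big\}+\frac\zeta{2k+2},\qquad\alpha_k\equiv\Big[\min\Big\{\epsilon,\ 1-\frac{\zeta_{k+1}}{z_k}\Big\}\Big].$$

The numbers $\zeta_k$ decrease strictly to $0$, and $z_k\ge\zeta_k$ by induction. Hence (5.1) holds if $K\epsilon\le\zeta^2$.

We have $z_k\to0$, since otherwise $\alpha_k$ would be bounded away from zero, which forces $z_k\to0$. Also $z_k\ge c/(k+1)$ and $\alpha_k\ge c(\zeta_k-\zeta_{k+1})\ge c'/(k+1)^2$, so $1/\ell_k$ is moderate. Lemma 5.1 and Propositions 4.1(a) and 4.2 give an open trap in $\mathcal F_0$.

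(b) Take $\alpha_k=[\epsilon/(k+1)^2]$ with $2\epsilon\le\zeta^2$. Then (5.1) holds with $K=\infty$ for any schedule, and $1/\ell_k$ is moderate. Apply Lemma 5.1 and Proposition 4.1(a). If $\liminf\sigma_k>0$, apply Proposition 4.2 as well. □

**Proof of Theorem 2.2.** (a) Sufficiency follows from Proposition 3.1(a). For necessity, take $f$ linear. Then $\Delta x^T\Delta s=0$, so

$$e^Tu^{k+1}=(1-\alpha_k\tau_k)\,e^Tu^k.$$

All the factors are positive and $\alpha_k\le\bar\alpha$. If $\sum\tau_k<\infty$, the gap therefore has a positive limit.

(b) Apply Lemma 5.2 and Propositions 4.1(b) and 4.2. □

**Proof of Theorem 2.3.** Parts (a) and (b) follow from Proposition 3.1(b), (c) and the linear example just given.

For (c), let $\tau_k\le(B_0/k)^p$ for $k\ge1$, with $B_0>0$. Starting from $z_0=\zeta$, put $\alpha_k\equiv[\epsilon z_k^{2/p}]$. Since $(1-\alpha)^{-2/p}\le1+C\alpha$ on $[0,1/2]$,

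$$z_k^{-2/p}\le\zeta^{-2/p}+C\epsilon k.$$

Let $K\equiv\lceil2B_0\zeta^{-2/p}\rceil$, and take $\epsilon$ so small that $B_0C\epsilon\le1/2$ and $K\epsilon\le\zeta^2$. Then $B_0z_k^{-2/p}\le k$ for $k\ge K$. Hence (5.1) holds and Lemma 5.1 gives a plan.

Both $z_k$ and $\alpha_k$ are nonincreasing and tend to zero, so $\sum\alpha_k=\infty$. Since $1+2/p=1/\nu$, we have $3\bar h_k=\ell_k\asymp z_k^{1/\nu}$. Thus (R1) and (R2) hold, and $1/\ell_k$ is moderate.

To verify (R3), let $\alpha\in\mathcal A$ exceed $\alpha_k$. Because $\beta$ is an integer and the stepsizes are nonincreasing, $\alpha-\sum_{i=k}^{l-1}\alpha_i$ is an integer multiple of $\alpha_l$ for every $l\ge k$. This quantity cannot pass from positive to negative without vanishing. As $\sum\alpha_i=\infty$, it vanishes for some $l$. For that $l$,

$$0\le z_l-(z_k-\alpha d_k)=z_k\Big(\prod_{i=k}^{l-1}(1-\alpha_i)-1+\sum_{i=k}^{l-1}\alpha_i\Big)\le\tfrac12\alpha^2d_k.$$

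The plan is therefore $\nu$-regular. Propositions 4.1(b) and 4.2 complete the proof. □

## 6. Remarks

(1) The arguments of Section 3 concern a single run. The sufficient conditions therefore also apply when $\sigma_k$ is chosen adaptively, provided that the resulting sequence satisfies them.

(2) The assumption $\bar\alpha<2$ is used only in (3.5). Without it, (3.2) and (3.4) still give $D_k^{(1+\nu)/(2\nu)}\lesssim\alpha_kD_k$ along a failing run in $\mathcal F_\nu$. Hence $\sum\tau_k^{(1+\nu)/(2\nu)}=\infty$ is sufficient for every $\bar\alpha$. For Lipschitz Hessians this is again the necessary condition.

(3) The integrality of $\beta$ is used only to verify (R3). We have not determined the Hölder thresholds for noninteger $\beta$, for $\bar\alpha\ge2$, or for Rule 2 of [7]. Nor have we characterized the admissible nonmonotone schedules when $0<\nu<\nu^*$.

(4) In (4.1), the restriction of $f$ to the feasible set is one fixed $C^\infty$ function. The irregularity reaches the algorithm only through the dual slack $\nabla f(x)-A^Ty$. Smoothness of the restricted objective therefore cannot replace the smoothness assumptions in our theorems.
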